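# Noisy Decision Trees for Functions with Robust Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Boolean decision trees in which each answer is correct with a fixed probability greater than $1/2$. Kenyon and King showed that, for constant error, $O(n\log N)$ queries suffice when every 1-input has a certificate of size at most $N$. Suppose that these certificates remain certificates, with probability at least $1/2$, when each of their bits is erased with probability $1/k$. This always holds for $k=2N$, but $k$ can be far smaller. We show that $O\big(n\sqrt{\log N\cdot\log(k\log N)}\big)$ queries then suffice, for total and partial functions alike. The bound is never worse than that of Kenyon and King, and it is $o(n\log N)$ whenever $k=N^{o(1)}$. We also construct partial functions for which $O(n\log k)$ queries do not suffice.

## 1 Introduction

This paper asks how many unreliable queries are needed to evaluate a function of $n$ bits. A *noisy decision tree* queries the input adaptively, and each answer is correct, independently, with probability $p$, where $1/2<p<1$. The tree has *tolerance* $q$ if it errs with probability at most $q$ on every input in the domain of the function. Its cost is its depth. A randomized tree may also toss coins.

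Repeating every query gives depth $O(n\log(n/q))$. Feige, Raghavan, Peleg and Upfal [1] showed that the factor $\log n$ is needed for parity but not for OR. Reischuk and Schmeltz [2] showed that almost all functions need it. Gu, Li and Xu recently found the leading constant for threshold functions [3] and proved general lower bounds in terms of influence and sensitivity [4].

To our knowledge, the best general upper bound is still that of Kenyon and King [5]. It says that a function with a DNF or a CNF of width $N$ has a tree of depth $O(n\log(N/q)/(2p-1)^3)$. Their algorithm treats a certificate as something that a single wrong bit can spoil. A large certificate, however, may be highly redundant.

Call $f$ *$(N,k)$-robust* if every 1-input has a certificate of size at most $N$ which, with probability at least $1/2$, is still a certificate after each bit is erased independently with probability $1/k$. The roles of 0 and 1 can of course be exchanged. Our main result is the following.

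**Theorem 1** *Let $f$ be a total or partial Boolean function on $n$ bits that is $(N,k)$-robust, where $1\le N\le n$ and $2\le k\le 2N$. For every $0<q<1/2$, there is a randomized noisy decision tree for $f$ with tolerance $q$ and depth*

$$O\left(\frac{n}{(2p-1)^2}\sqrt{\log\frac Nq\cdot\log\frac{k\log 2N}{q}}\right).$$

*The implied constant is absolute. For fixed $p$, the tree can be made deterministic.*

A DNF of width $N$ is $(N,2N)$-robust. So Theorem 1 contains the theorem of [5], with a better power of $2p-1$. Smaller values of $k$ give new bounds. Here are two examples, for fixed $p$ and $q$.

- If the block sensitivity of $f$ is at most $s$ on its 1-inputs, then $O\big(n\sqrt{\log n\cdot\log(s\log n)}\big)$ queries suffice, however large its certificates are. Hence a function that needs $\Omega(n\log n)$ queries has block sensitivity $n^{\Omega(1)}$ on both its 0-inputs and its 1-inputs.
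- Take any increasing graph property, such as Hamiltonicity, and let $n$ be the number of possible edges. Then $O\big(n\sqrt{\log n\log\log n}\big)$ queries distinguish the graphs that lack the property from those in which a random half of the edges has it with probability at least $1/2$.

One might hope that $k$ could simply replace $N$ in the bound of [5]. For partial functions this is false.

**Theorem 2** *Fix $p$. For all integers $d\ge5$ and $k\ge d^{36d}$, there is an $(n,k)$-robust partial function on $n\le k^{d^d}$ bits for which every randomized noisy decision tree with tolerance $1/3$ has depth $\Omega(n\,d\log k)$. The implied constant depends only on $p$.*

For $k=d^{36d}$, this exceeds $n\log k$ by a factor $\Omega(\log\log n/\log\log\log n)$.

Our algorithm draws on three earlier ideas. The random-walk labels and the final phase, which repeatedly tests a plausible certificate, are adapted from [5]. The random erasures and their analysis are the fragment method of Park and Pham [6], which builds on [7]. The rule that turns a small sample of errors into a list of suspects is borrowed from conformal prediction [8]. The lower bound adapts the device, used in [1, 3], of revealing most of the ones of the input for free. Erasures have previously been related to bit errors in the decoding of linear codes; see, for example, [9].

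# 2 Definitions and the Algorithm

## 2.1 Definitions

Logarithms are to base 2. A *$\rho$-random set* contains each position in $[n]$ independently with probability $\rho$.

A set $C\subseteq[n]$ *certifies* a string $z$ if no 0-input of $f$ agrees with $z$ on $C$. Thus $f$ is $(N,k)$-robust if every 1-input $x$ has a set $C_x$ of at most $N$ positions such that

$$\Pr\{C_x\setminus R\text{ certifies }x\}\ge 1/2$$

for a $(1/k)$-random set $R$. A *sensitive block* of a 1-input is a set of positions whose flipping yields a 0-input. The set $[n]\setminus R$ certifies $x$ exactly when $R$ contains no sensitive block of $x$.

We first verify the examples from the introduction.

- A $(1/2N)$-random set misses a given set of $N$ positions with probability at least $1/2$. So certificates of size $N$ make $f$ $(N,2N)$-robust.
- Suppose no 1-input has more than $s\ge1$ disjoint sensitive blocks. Colour the positions at random with $2s$ colours. At most $s$ colour classes contain a sensitive block, and each class is a $(1/2s)$-random set. So $f$ is $(n,2s)$-robust.
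- If the edges that survive erasure already have an increasing property, they form a certificate. So the graph problem is $(n,2)$-robust.

Even for total functions, $k$ can be constant while certificate size and block sensitivity are polynomial. Let $n=2^{2r+1}$, and let $f(x)=1$ when $x$ is not in the Reed–Muller code of degree $r$ and length $n$. Every codeword has sensitivity $n$. A word of weight two has $2^r+1$ disjoint sensitive blocks, given by $(r+1)$-dimensional flats that meet only in its two points.

The code has rate $1/2$, so by [10] a $1/4$-random set contains the support of a nonzero codeword with probability $o(1)$. Let $\pi$ be the probability that a $1/8$-random set contains a sensitive block of a given 1-input. Draw two such sets independently, and choose a block in each by a fixed rule. If the two blocks differ, their symmetric difference supports a nonzero codeword. They coincide with probability at most $1/8$. Hence $\pi^2\le1/8+o(1)$, and $f$ is $(n,8)$-robust for large $n$. (This example serves only to separate the parameters. This particular function can also be handled by decoding, using [9].)

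## 2.2 Notations

Set

$$J=\Big\lceil2\log\frac{20N}q\Big\rceil,\qquad \sigma=\frac q{4kJ},\qquad \ell=\log\frac4\sigma,$$

$$t=24\big\lceil \ell+\sqrt{J\ell}\,\big\rceil,\qquad \xi=2^{-t},\qquad \delta=\frac{24\ell}t .$$

These choices give

$$\delta\le1,\qquad J\delta\le t,\qquad \xi^{\delta/24}=\sigma/4,\qquad \xi\le\sigma^{24}.$$

The *scales* are the real numbers $m=\xi^2n/2^r$ for integers $0\le r\le\lceil\log N\rceil$. There are at most $J$ of them.

**Readings and the guess.** A *reading* of a position is the majority of $O((2p-1)^{-2})$ queries, enough to make it correct with probability at least $3/4$. The algorithm begins by forming a *guess* $z$ of the input $x$. It uses $O(t)$ readings per position, so that each bit of $z$ is wrong with probability at most $\xi^3$. The guess never changes. Let $E=\{i:z_i\ne x_i\}$.

**Probes.** The algorithm maintains a growing set $Y$ of *erased* positions. The *label* of position $i$ is the number of its later readings that agree with $z_i$, minus the number that disagree.

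To *probe* $i\notin Y$, we read it until its label either exceeds its value at the start of the probe or reaches $-2t$. In the second case $i$ is *caught* and joins $Y$. Probing a position of $Y$ does nothing.

**Fragments.** A set is *open* if some 0-input agrees with $z$ outside it. Supersets of open sets are open. Given $Y$, a set $R$ and a scale $m$, let $\mathcal F_m$ be the family of inclusion-minimal members of

$$\{S\setminus R\;:\;|S|\le m,\ Y\cup S\text{ is open}\}.$$

We call these members *fragments*. If $T$ is a fragment, then $Y\cup R\cup T$ is open.

**Lists.** Let $b=\lceil\delta m/12\rceil$. A *bundle* is a $b$-element subset of a member of $\mathcal F_m$. For a set $G$, choose by a fixed rule a maximal collection of disjoint bundles contained in $G$, and let $\Lambda_m(G)$ be their union. Define the *list*

$$L_m(G)=\{i: i\in\Lambda_m(G\cup\{i\})\}.$$

Whether $i$ belongs to $L_m(G)$ does not depend on whether $i$ belongs to $G$.

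## 2.3 Algorithm

On a 0-input, erasing enough positions of $E$ makes $Y$ open. We cannot afford to find them all, so we also erase a few positions at random, which robustness allows. After this, few fragments are possible, and a sparse sample of $E$ is enough to locate most of a useful one. Each round thus shrinks the number of positions still needed by a constant factor, using about $\delta n$ probes. Once at most $n/N$ are needed, we find them by testing certificates.

Initialization: *Form the guess $z$ and set $Y=\emptyset$.*

Repeat for $J$ rounds:

- (a) *Draw a $\sigma$-random set $R$ and form $\mathcal F_m$ for every scale $m$.*
- (b) *Probe each position of a $\delta$-random set. Let $F$ be the set of positions caught in this step.*
- (c) *Draw a $\xi$-random set $X$, and let $G=F\cup X$. Probe each position of $\bigcup_m L_m(G)$.*
- (d) *Add $R$ to $Y$.*

Then repeat the following *check*:

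- *Choose a set $C$ of at most $N$ positions, disjoint from $Y$, that certifies $z$. Probe each position of $C$.*

Stop as soon as:

1. *a check finds no such set $C$, or*
2. *$M=t\lfloor n/N\rfloor$ checks have been completed, or*
3. *$40tn$ readings have been made since the initialization.*

In case (1) output 0, and otherwise output 1.

The algorithm makes $O(tn)$ readings. We have $J=O(\log(N/q))$ and $\ell=O(\log(k\log(2N)/q))$. Also $\ell=O(J)$, because $k\le2N$. Hence $t=O(\sqrt{J\ell})$, which gives the depth stated in Theorem 1.

# 3 Correctness

In this section and the next we analyze the algorithm with condition (3) removed, on a fixed input $x$. Here we bound the probability of a wrong output under conditions (1) and (2). Section 4 shows that condition (3) would rarely have interfered.

## 3.1 Behaviour of probes, fragments and lists

Imagine that each position has its own infinite sequence of later readings, drawn in advance. Let $D$ consist of $E$ and of all positions whose sequence would ever take the label to $-2t$. Only positions of $D$ can be caught.

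**Lemma 1** *Each position belongs to $D$ independently, with probability at most $2\xi^3$. Given the past, a probe of a position in $E\setminus Y$ catches it with probability at least $2/3$.*

**Proof:** A walk that steps in a given direction with probability at most $1/4$ ever advances $l$ steps that way with probability at most $3^{-l}$. For $i\notin E$, the label therefore reaches $-2t$ with probability at most $3^{-2t}\le\xi^3$. For $i\in E$, it ever rises above its current value with probability at most $1/3$. •

The next lemma is the counting argument of Park and Pham [6].

**Lemma 2** *For fixed $z$, $Y$ and $m$, the expectation of $|\mathcal F_m|$ over $R$ is at most $(2/\sigma)^m$.*

**Proof:** Let $\mathcal U$ be the family of sets $S$ with $|S|\le m$ and $Y\cup S$ open. For each set $Z$ that contains a member of $\mathcal U$, fix one such member $S(Z)$.

Let $T$ be a fragment for $R$, and put $Z=R\cup T$. Then $S(Z)$ is defined and $S(Z)\setminus R\subseteq T$. Minimality forces equality, so $T\subseteq S(Z)$. Since $R=Z\setminus T$, each $Z$ arises from at most $2^m$ pairs $(R,T)$. As a value of a $\sigma$-random set, $R$ is at most $\sigma^{-|T|}\le\sigma^{-m}$ times as likely as $Z$. Summing over $Z$ gives the bound. •

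**Lemma 3** *In every round and for every scale $m$, the following hold.*

*(i) Condition on the history through step (a). If $T\in\mathcal F_m$ and $T\subseteq E\setminus Y$, then $\mathbf E|T\setminus L_m(G)|\le m/8$.*

*(ii) Without conditioning, $\mathbf E|L_m(G)|\le2\xi n$.*

**Proof:** Write $\Lambda=\Lambda_m(G)$ and $L=L_m(G)$. Given the history through step (a), the events $i\in G$ are independent. Let $\pi_i$ be their probabilities. Membership of $i$ in $L$ depends only on $G\setminus\{i\}$, and it agrees with membership in $\Lambda$ when $i\in G$. Therefore

$$\Pr\{i\in\Lambda\}=\pi_i\Pr\{i\in L\},\qquad \Pr\{i\in G\setminus\Lambda\}=\pi_i\Pr\{i\notin L\}.$$

(i) The collection of bundles is maximal, so $T\cap G$ has at most $b-1<\delta m/12$ elements outside $\Lambda$. By Lemma 1, $\pi_i\ge2\delta/3$ for $i\in T$. Summing the second identity over $T$ gives

$$\frac{2\delta}3\,\mathbf E|T\setminus L|\le\frac{\delta m}{12}.$$

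(ii) Call a fragment *heavy* if it contains at least $b/2$ positions of $X$. A given fragment is heavy with probability at most

$$2^m\xi^{b/2}\le2^m\xi^{\delta m/24}=(\sigma/2)^m.$$

By Lemma 2, the expected number of heavy fragments is at most 1.

A chosen bundle either lies in a heavy fragment or has more than half of its elements in $F$. Since the chosen bundles are disjoint and $F\subseteq D$,

$$\mathbf E|\Lambda|\le m+2\,\mathbf E|F|\le\xi^2n+4\xi^3n\le2\xi^2n.$$

The set $X$ ensures that $\pi_i\ge\xi$ for every $i$. The first identity now gives $\mathbf E|L|\le\mathbf E|\Lambda|/\xi\le2\xi n$. •

## 3.2 Termination Conditions (1) and (2)

*Claim: If $f(x)=1$, condition (1) occurs with probability at most $q/2$.*

*Proof:* Let $Z$ be the union of $D$ and the $J$ sets $R$. It contains $E$, and it contains $Y$ at all times. If $C_x\setminus Z$ certifies $x$, then it also certifies $z$ and is available at every check. So it suffices to bound the probability $\pi$ that $C_x\setminus Z$ fails to certify $x$.

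The set $Z$ contains each position independently, with probability at most $2\xi^3+J\sigma\le q/(3k)$. Take $u=\lceil2/q\rceil\le3/q$ independent copies of $Z$. Their union contains each position independently with probability at most $1/k$. So the certificate survives the removal of their union with probability at least $1/2$, and in that case it survives the removal of each copy. Thus $(1-\pi)^u\ge1/2$, and $\pi\le(\ln2)/u<q/2$. •

Now suppose that $f(x)=0$. Then $E$ is open, and we may define the *deficit*

$$\Delta=\min\{|S|:S\subseteq E,\ Y\cup S\text{ is open}\}.$$

The deficit starts at no more than $|E|$ and never increases.

*Claim: If a round starts with $n/N<\Delta\le\xi^2n$, the expected deficit at its end is at most $2\Delta/3$.*

*Proof:* Let $S$ attain the minimum, so that $S\subseteq E\setminus Y$. The largest scale is at least $\Delta$ and the smallest is less than $\Delta$. Hence there is a scale $m$ with $\Delta\le m<2\Delta$. For any $R$, the set $S\setminus R$ contains a fragment $T\in\mathcal F_m$. Fix one such $T$.

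Let $T'$ be the part of $T$ that is not caught in this round. Since $Y\cup R\cup T$ is open, the new deficit is at most $|T'|$. Each position of $T\cap L_m(G)$ that is not caught in step (b) is caught in step (c) with probability at least $2/3$. By Lemma 3(i),

$$\mathbf E|T'|\le\frac m8+\frac{|T|}3\le\frac\Delta4+\frac\Delta3<\frac{2\Delta}3.\quad\bullet$$

By Markov's inequality, $|E|>\xi^2n$ with probability at most $\xi$. Suppose that $|E|\le\xi^2n$, and consider the variable that equals $\Delta$ when $\Delta>n/N$ and is 0 otherwise. By the claim, each round multiplies its expectation by at most $2/3$. So the probability that $\Delta>n/N$ after $J$ rounds is at most $(2/3)^JN\le q/20$.

*Claim: If $\Delta\le n/N$ when the checks begin, condition (2) occurs with probability at most $\sqrt\xi$.*

*Proof:* Fix $S\subseteq E$ with $|S|\le\lfloor n/N\rfloor=M/t$ and $Y\cup S$ open. Some 0-input agrees with $z$ outside $Y\cup S$. So every set $C$ chosen in a check meets $S\setminus Y$, and the check catches a new position of $S$ with probability at least $2/3$.

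If $M$ checks are completed, at most $|S|\le M/6$ of them have done so. By Hoeffding's inequality this has probability at most $e^{-M/2}\le e^{-t/2}\le\sqrt\xi$. •

Altogether, a 0-input reaches condition (2) with probability at most $q/20+\xi+\sqrt\xi$.

# 4 Termination Condition (3): Counting the Readings

We sort the probes into three classes.

**Class 1:** Probes made in step (b). Their number is at most a binomial variable with mean $J\delta n\le tn$. By the Chernoff bound it exceeds $6tn$ with probability at most $2^{-6tn}\le\xi$.

**Class 2:** Probes made in step (c). There are $J$ rounds and at most $J$ scales. By Lemma 3(ii) and Markov's inequality, the number of these probes exceeds $n$ with probability at most $2J^2\xi$.

**Class 3:** Probes made in checks. There are at most $MN\le tn$ of them.

Thus there are at most $8tn$ probes, except with probability $(2J^2+1)\xi$.

*Claim: The probability that the algorithm makes at most $8tn$ probes, but at least $40tn$ readings after the initialization, is at most $\xi$.*

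*Proof:* Among these readings, consider the number of correct ones minus the number of wrong ones. A position outside $E$ contributes its label, which is at most the number of times it has been probed. A position in $E$ contributes the negative of its label, which is at most $2t$. So with at most $8tn$ probes, the difference never exceeds $10tn$.

On the other hand, successive readings are correct independently with probability at least $3/4$. After $40tn$ readings the difference has mean at least $20tn$. By Hoeffding's inequality it is at most $10tn$ with probability at most $e^{-5tn/4}\le\xi$. •

Condition (3) outputs 1, so it can only add to the error on 0-inputs. The total error on such an input is at most

$$q/20+\sqrt\xi+(2J^2+3)\xi<q/2,$$

because $\sqrt\xi\le(q/8J)^{12}$. Hence the algorithm errs with probability at most $q/2$ on every input.

It remains to remove the coins, which we do by Newman's method [11]. By Hoeffding's inequality and a union bound over the inputs, there are $2^r=O(n/q^2)$ settings of the coins whose average error is at most $3q/4$ on every input.

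We choose one of these settings using $r$ fair bits. Following von Neumann [12], we obtain the bits by querying $x_1$ in pairs and keeping the first answer of each unequal pair. Except with probability $q/4$, this takes $O(\log(n/q)/(1-p))$ queries. For fixed $p$, that is within the stated depth. Theorem 1 is proved.

# 5 A Lower Bound

We now prove Theorem 2. The function is a repeated composition. Each level keeps the function robust but allows it to withstand more noisy queries per bit. We call the two kinds of input *full* and *short*. In the final function, the short inputs are the 1-inputs.

## 5.1 The construction

A *pattern* with parameters $(g,w,s,\alpha,U)$ is a family $\mathcal C$ of $w$-subsets of $[g]$ such that, for every $(w-s)$-set $Y\subseteq[g]$:

1. at most $U$ sets $S$ of size $s$ satisfy $Y\cup S\in\mathcal C$;
2. every $V\subseteq[g]\setminus Y$ with $|V|\ge\alpha g$ contains at least $(\alpha/8)^sU$ of these sets $S$.

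Given a partial function $\varphi$, an input to $\mathcal C\circ\varphi$ consists of $g$ blocks, each in the domain of $\varphi$. It is full if its set of full blocks belongs to $\mathcal C$. It is short if that set has size $w-s$.

Put

$$a=\lfloor k^{1/12}\rfloor\ge(24d)^d,\qquad h=d-4,\qquad a_j=a^{(d-1)^j},\qquad g_j=a_j^4,\qquad w_j=a_j^2.$$

**Lemma 4** *For each $j$, there is a pattern $\mathcal C_j$ with parameters $(g_j,w_j,d,1/(6d),2g_j^2)$.*

**Proof:** Write $g=g_j$ and $\alpha=1/(6d)$. Include each $w_j$-set independently with probability $g^2/\binom gd$.

The count in condition 1 has mean at most $g^2$, so it exceeds $2g^2$ with probability at most $e^{-g^2/3}$. The count in condition 2 has mean at least $g^2(\alpha/2)^d\ge24g$. It falls below half of this lower bound with probability at most $e^{-3g}$, and half of the bound is at least $2g^2(\alpha/8)^d$. A union bound over the at most $4^g$ pairs $(Y,V)$ completes the proof. •

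Let $\varphi_0$ be a single bit, with 1 full and 0 short. For $j<h$, let $\varphi_{j+1}=\mathcal C_j\circ\varphi_j$. Finally let $f=\mathcal A\circ\varphi_h$, where $\mathcal A$ is the family of all $w_h$-subsets of $[g_h]$. This family is a pattern with parameters $(g_h,w_h,1,1/6,g_h)$. The number of bits is

$$n=g_0g_1\cdots g_h\le a^{8(d-1)^h}\le k^{d^d}.$$

*Claim: The function $f$ is $(n,k)$-robust.*

*Proof:* Let $\theta_j$ be the maximum, over short inputs of $\varphi_j$, of the probability that some full input agrees with it outside a $(1/k)$-random set. We show that $\theta_j\le g_j^{-3}$. This holds for $\theta_0=1/k$.

Consider a short input of $\varphi_{j+1}$ whose set of full blocks is $Y$, and write $g=g_j$. To turn it into a full input with set $A\in\mathcal C_j$, each block of $A\setminus Y$ must be made full. These events are independent.

If $|A\setminus Y|=d+r$, then $A$ contains a set obtained from $Y$ by exchanging $r$ elements. There are at most $g^{2r}$ such sets, and each lies in at most $2g^2$ members of $\mathcal C_j$. Hence

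$$\theta_{j+1}\le\sum_{r\ge0}2g^{2+2r}g^{-3(d+r)}\le4g^{2-3d}\le g^{-3(d-1)}=g_{j+1}^{-3}.$$

At the top level some short block must be made full. This is possible with probability at most $g_h\theta_h\le1/2$. •

## 5.2 Limits on what a tree can learn

Define random full and short inputs recursively. For $\mathcal C\circ\varphi$, choose the set of full blocks uniformly from $\mathcal C$ for a full input, and uniformly from the $(w-s)$-sets for a short one. Then draw the blocks independently from the distributions for $\varphi$.

For a sequence $\tau$ of queries and answers, let $P_{\rm full}(\tau)$ and $P_{\rm short}(\tau)$ be the probabilities that these queries receive these answers. Put $\lambda(\tau)=P_{\rm full}(\tau)/P_{\rm short}(\tau)$.

A function is *$(B,\beta,\eta)$-hard* if every tree of depth at most $B$, run on a random short input, ends with $\lambda(\tau)<\beta$ with probability at most $\eta$. This property passes from deterministic to randomized trees by averaging.

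**Lemma 5** *Let $\varphi$ be $(B,\beta,\eta)$-hard with $B>0$ and $0<\eta\le1$. Let $\mathcal C$ be a pattern with $\alpha\le1/6$, $w\le\alpha g$ and $\beta w\le1$. Then $\mathcal C\circ\varphi$ is*

$$\Big((1-3\alpha)gB,\ \Big(\frac{\alpha\eta\beta w}{32s}\Big)^s,\ \frac{4\eta}\alpha\Big)\text{-hard}.$$

**Proof:** Run a deterministic tree of depth at most $(1-3\alpha)gB$ on a random short input, whose set of full blocks is $Y$. Let $\tau_i$ be the part of the transcript $\tau$ that concerns block $i$, and let $\lambda_i=\lambda(\tau_i)$. Put $V=\{i:\lambda_i\ge\beta\}$.

For the analysis, mark each $i\in Y\cap V$ independently with probability $\beta/\lambda_i$. Let $H$ be the set of marked blocks. Call the outcome *good* if $|V\setminus Y|\ge\alpha g$ and $|H|<1/\eta$.

We first show that most outcomes are good. At least $3\alpha g$ blocks receive at most $B$ queries, and at most $\alpha g$ of these are in $Y$. Fix $Y$ and $i\notin Y$. If we simulate the other blocks and stop before exceeding $B$ queries to block $i$, we obtain a randomized tree for $\varphi$. So block $i$ receives at most $B$ queries and lies outside $V$ with probability at most $\eta$. By Markov's inequality, $|V\setminus Y|<\alpha g$ with probability at most $\eta/\alpha$.

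For $i\in Y$, dividing the probability of $\tau$ given $Y$ by $\lambda_i$ yields its probability when the set of full blocks is $Y\setminus\{i\}$. Hence $\mathbf E[1/\lambda_i\mid Y]=1$. It follows that $\mathbf E|H|\le\beta w\le1$, so $|H|\ge1/\eta$ with probability at most $\eta$.

The outcome is therefore good with probability at least $1-2\eta/\alpha$. Outside a set of transcripts of probability at most $4\eta/\alpha$, it is good with conditional probability at least $1/2$. Fix such a transcript $\tau$. We have

$$\lambda(\tau)=\frac{\binom g{w-s}}{|\mathcal C|}\cdot\frac{\sum_{A\in\mathcal C}\prod_{i\in A}\lambda_i}{\sum_{|Y|=w-s}\prod_{i\in Y}\lambda_i}.$$

By condition 1, $|\mathcal C|\binom ws\le U\binom g{w-s}$. So the first factor is at least $(w/s)^s/U$.

For the second factor, put $\lambda_i'=\lambda_i-\beta$ for $i\in V$, and $\lambda_i'=\lambda_i$ otherwise. For every set $A$,

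$$\prod_{i\in A}\lambda_i=\sum_{H\subseteq A\cap V}W(A,H),\qquad\text{where}\quad W(A,H)=\beta^{|H|}\prod_{i\in A\setminus H}\lambda_i'\ge0.$$

Given $\tau$, the pair $(Y,H)$ has probability proportional to $W(Y,H)$. The denominator of the second factor is the sum of these weights.

In the numerator, keep only the terms $W(A,H')$ with $|H'|\ge s$. Divide each one equally among the $s$-subsets $S$ of $H'$. With $Y=A\setminus S$ and $H=H'\setminus S$, the share of $S$ is $\beta^sW(Y,H)/\binom{|H|+s}s$.

Let $u(Y)$ be the number of $s$-sets $S\subseteq V\setminus Y$ with $Y\cup S\in\mathcal C$. The second factor is then at least

$$\beta^s\,\mathbf E\left[\frac{u(Y)}{\binom{|H|+s}s}\;\middle|\;\tau\right].$$

On a good outcome, $u(Y)\ge(\alpha/8)^sU$ and $\binom{|H|+s}s\le(|H|+1)^s\le(2/\eta)^s$. Multiplying the two factors gives

$$\lambda(\tau)\ge\frac12\Big(\frac{\alpha\eta\beta w}{16s}\Big)^s\ge\Big(\frac{\alpha\eta\beta w}{32s}\Big)^s.\quad\bullet$$

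We now apply Lemma 5 level by level. Put

$$\beta_j=a_j^{-(d-j)/2},\qquad \eta_j=\frac{(24d)^{j-h}}{100},\qquad B_0=\frac{d\log a}{2\log(p/(1-p))},\qquad B_{j+1}=\Big(1-\frac1{2d}\Big)g_jB_j.$$

*Claim: For $0\le j\le h$, the function $\varphi_j$ is $(B_j,\beta_j,\eta_j)$-hard.*

*Proof:* One query to a bit multiplies $\lambda$ by at least $(1-p)/p$. This gives the case $j=0$.

For $j<h$ we have $\beta_jw_j\le1$, so Lemma 5 applies with $s=d$ and $\alpha=1/(6d)$. It yields the values $B_{j+1}$ and $\eta_{j+1}$. Since $\alpha\eta_j/(32d)\ge(24d)^{-d}\ge1/a_j$, its middle parameter is at least

$$(\beta_ja_j)^d=a_j^{-d(d-j-2)/2}\ge a_j^{-(d-1)(d-j-1)/2}=\beta_{j+1}.\quad\bullet$$

At the top level, $\beta_hw_h=1$ and $\eta_h=1/100$. Also $(1-1/(2d))^h\ge1/2$. One more application of Lemma 5, with $s=1$ and $\alpha=1/6$, shows that $f$ is $(nB_0/4,\ 1/19200,\ 0.24)$-hard.

Suppose a randomized tree of depth at most $nB_0/4$ had tolerance $10^{-5}$. On a random short input, it would answer "short" with $\lambda\ge1/19200$ with probability at least $3/4$. It would then err on a random full input with probability at least $(3/4)/19200>10^{-5}$, a contradiction.

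A constant number of repetitions reduces tolerance $1/3$ to $10^{-5}$. Since $B_0=\Omega(d\log k)$, Theorem 2 follows.

# 6 Further Directions

When $k=N^{\Omega(1)}$, Theorem 1 gives $O(n\log N)$ for fixed $p$ and $q$, and threshold functions show that this order is needed [1]. For total monotone functions this is the only case, because every bit of a minterm is sensitive.

For small $k$ our bounds do not match. Take $N=n$ and $k$ polylogarithmic in $n$. Theorem 1 uses $O(\sqrt{\log n\log\log n})$ queries per bit, while Theorem 2 gives a lower bound that is only polynomial in $\log\log n$. The square root arises because each round draws a fresh sample of errors, and reusing samples across rounds might reduce it.

We also do not know whether $O(n\log k)$ queries suffice for every total $(N,k)$-robust function. Finally, our algorithm economizes only on queries. It would be useful to find classes of functions for which the fragments and lists can be computed efficiently.
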